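# Zero Knowledge and Imperfect Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero knowledge is usually listed, together with encryption, commitment and secret sharing, among the privacy tasks that cannot be based on imperfect randomness [DOPS04, DY]. The known impossibility results, however, deny the simulator access to the prover's source. We let the simulator draw samples from that source, and determine what is then possible with negligible soundness error.

- The languages having zero-knowledge *proofs* with imperfect prover randomness are exactly those in SZK. This is unconditional. Every language in SZK has such a proof for all sources of sufficiently large polynomial min-entropy. No other language has one, even with computational zero knowledge and Santha-Vazirani (SV) bits of inverse-polynomial bias.
- Given perfectly correct witness encryption for NP, all of NP has statistical zero-knowledge *arguments* for every source of super-logarithmic min-entropy.
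- Witness encryption is necessary. If one-way functions exist, it follows from any witness-indistinguishable arguments for NP that tolerate SV sources of inverse-polynomial bias. Under this assumption the two primitives are equivalent, when honest algorithms may take advice.

Our simulators use one sample and run in strict polynomial time. Both constructions extend to the case where prover and verifier have only independent SV sources of constant bias.

**Keywords:** imperfect randomness, Santha-Vazirani sources, separability, zero knowledge, SZK, witness encryption

## 1 Introduction

A zero-knowledge prover must toss coins. Goldreich and Oren [GO94] showed that deterministic provers achieve auxiliary-input zero knowledge only for BPP. With perfect coins and one-way functions, on the other hand, every language in PSPACE has a zero-knowledge proof [GMW91, BGG+88, Sha92]. We ask what happens in between, when the coins are unpredictable but cannot be made uniform.

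**IMPERFECT SOURCES AND PRIVACY.** The standard models of such coins are SV sources [SV86], weak sources [CG88] and bias-control limited (BCL) sources [Dod01]. They do not support encryption, commitment or secret sharing [MP90, DOPS04, DY]. Dodis and Yao [DY] traced these failures to one property, *separability*. If two functions of the coins are indistinguishable under every distribution of a separable source, then they agree on almost every input. Encryptions of 0 and 1 under the same key never agree, so encryption is impossible. Positive results for privacy have needed relaxed guarantees [DLMV12, BKMR13] or specially designed sources [DS02, BD07, Agg26].

**WHAT ABOUT ZERO KNOWLEDGE?** Here pointwise agreement is no contradiction, since two witnesses may well produce the same transcript. The known negative results use something more. In [DOPS04], one simulator must match the verifier's view under every distribution of the source, without access to that distribution. In [ACM+14], tampering with the coins signals the witness, and the simulator does not see the tampered coins.

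Without access to the source, one cannot even simulate a prover that reads out its coins and stops. The other privacy notions make no such demand. Encryption, for example, is only asked to make two messages look alike *under the same distribution* $R$. We therefore allow the simulator to sample $R$, so that the verifier may learn what samples of $R$ reveal, and nothing else. If $R$ is efficiently samplable, our protocols are zero knowledge in the ordinary sense. For every $R$ in the source they are witness indistinguishable, a property that involves no simulator.

**OUR RESULTS IN BRIEF.** In this model, and with negligible soundness error, we show the following.

1. Every NP relation with perfectly correct witness encryption has a statistical zero-knowledge argument for all sources of min-entropy $\omega(\log\lambda)$, where $\lambda$ is the input length (Theorem 1).
2. Every language in SZK has a statistical zero-knowledge proof for all sources of min-entropy $k$, where $k$ is a polynomial that does not depend on the length of the source (Theorem 2).
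3. No language outside SZK has a computational zero-knowledge proof for SV sources of inverse-polynomial bias, or for weak sources missing one bit of entropy (Theorem 3).
4. If one-way functions exist, witness-indistinguishable arguments for NP with respect to any noticeably separable source imply witness encryption for NP (Theorem 4).

Section 7 combines these into two characterizations. Thus a traditional privacy task survives imperfect randomness with negligible error, and we can say exactly when it does.

### 1.1 Our Results in More Detail

Our protocols follow the classical proofs for quadratic non-residuosity and graph non-isomorphism [GMR89, GMW91]. The verifier asks a question and proves that it knows the answer, and only then does the prover answer. Our prover uses its raw source bits, one per round, as challenges in the verifier's proof. Against any deterministic verifier, *at most one* challenge string leads to a completed proof from which the answer cannot be extracted. This gives Result (1).

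For Result (2), the question is an instance-dependent commitment [OV08]. Its receiver needs fresh randomness in several rounds, and we do not know where in the source the entropy lies. We run one commitment for every way of cutting the source, an idea familiar from dispersers [SSZ98], and show that one of them binds.

Result (3) rests on a counterpart of expressivity [DY] for algorithms that see many samples. We show that a successful simulator must *copy*: its output is almost always the real transcript for one of polynomially many coin strings, sampled in advance. Given that list, the prover's messages have logarithmic entropy, and the methods of [AH91, PT02, GV99] place the language in SZK.

For Result (4), separability forces the transcript to be independent of the witness. Anyone holding a trapdoor witness can then predict the prover's messages and use them as a key.

The closest earlier work concerns deterministic provers, which are possible against honest or uniform verifiers [DL20] and, under strong assumptions, against bounded auxiliary input [BC20]. Our verifiers are unrestricted. Witness encryption [GGSW13] has been tied to predictable arguments [FNV17], deterministic provers [BC20], unique witness maps [CPW20], resettable statistical zero knowledge [Kiy24] and laconic arguments [LMP24]. Our step from prediction to encryption follows [FNV17, BC20, CPW20].

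We do not optimize efficiency. Our protocols use one round per source bit, and the prover in Result (2) is unbounded, as is usual for SZK.

## 2 Preliminaries

We write $\lambda=|x|$, $U_n$ for the uniform distribution on $\{0,1\}^n$, and $\mathbf H$ for Shannon entropy. Logarithms are to base 2, and $r_{\le j}=r_1\cdots r_j$. Computational security is against polynomial-size circuits. Honest algorithms and simulators are uniform unless we say otherwise.

**SOURCES.** A source $\mathcal R$ specifies, for each $\lambda$, a set of distributions on $\{0,1\}^n$, where $n=n(\lambda)$ is polynomial. We assume that this set contains $U_n$.

- $\mathit{Weak}(k,n)$ contains the distributions with all point probabilities at most $2^{-k}$.
- $\mathcal{SV}(\gamma,n)$ contains those in which each bit, given the earlier ones, is 1 with probability in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$.
- $\mathcal{BCL}(\gamma,b,n)$ additionally allows up to $b$ bits to be determined by the earlier ones.
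- $\mathcal F(\gamma,n)$ contains those with all point probabilities in $[(1-\gamma)2^{-n},(1+\gamma)2^{-n}]$.

For $0<\gamma<1$, the source $\mathcal F(\gamma,n)$ lies inside each of $\mathcal{SV}(\gamma,n)$, $\mathcal{BCL}(\gamma,b,n)$ and $\mathit{Weak}(n-1,n)$. A negative result for it applies to all three.

**Definition 1.** Following [DY], a source is *$(t,\delta)$-separable* if for all disjoint $G,B\subseteq\{0,1\}^n$ with $|G\cup B|\ge2^{n-t}$, some $R$ in the source has $|\Pr[R\in G]-\Pr[R\in B]|\ge\delta$. We call it *noticeably separable* if for every polynomial $p$ there is a polynomial $q$ such that it is $(\log p(\lambda),1/q(\lambda))$-separable for all large $\lambda$.

By [DY, Lemma 1], this holds for $\mathit{Weak}(k,n)$ with $k\le n-1$, and for SV and BCL sources with $\gamma\ge1/\mathrm{poly}(\lambda)$.

**PROTOCOLS.** The prover $P$ is a deterministic function of its input, the verifier's messages and one sample $r\leftarrow R$. The verifier $V$ runs in polynomial time and, except in Corollary 1, has uniform private coins. Completeness error must be negligible for every $R\in\mathcal R$. In a *proof*, soundness error is negligible against all provers. In an *argument* for an NP relation, it is negligible against polynomial-size provers, and $P$ is efficient given a witness.

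We use a weak definition for negative results and a strong one for constructions.

**Definition 2.** A protocol for $L$ is *$\mathcal R$-zero-knowledge* if, for every efficient verifier $V^*$ and every inverse polynomial $\varepsilon$, there is a probabilistic polynomial-time $S$ with the following property. Fix any polynomial size bound. For all long enough $x\in L$, all witnesses (if any), all auxiliary inputs $z$ and all $R\in\mathcal R$, circuits within that bound distinguish the view of $V^*(x,z)$ from $S^R(x,z)$ with advantage at most $\varepsilon$. Each oracle call of $S$ returns an independent sample of $R$.

This implies *$\mathcal R$-witness indistinguishability*: for every $R\in\mathcal R$, the views produced by two witnesses for the same $x$ are computationally indistinguishable.

**Definition 3.** A protocol is *pointwise simulatable with $E$ exceptions* if there is a deterministic polynomial-time oracle algorithm $S$ with the following property. For all long enough $x\in L$, all witnesses (if any) and every deterministic $V^*$, however powerful, $S^{V^*}(x,r)$ equals the real transcript on prover coins $r$ for all but at most $E$ strings $r$.

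Such a protocol is statistical zero knowledge for $\mathit{Weak}(k,n)$, with one sample and error $E2^{-k}$. To see this, fix the coins of $V^*$ and run $S$ on the sample.

**Definition 4.** *Witness encryption* for an NP relation $W$ with language $L$ is a pair of efficient algorithms $(\mathrm{Enc},\mathrm{Dec})$, the second deterministic, satisfying:

- (a) *Correctness:* if $(x,w)\in W$ and $b\in\{0,1\}$, then $\mathrm{Dec}(x,w,\mathrm{Enc}(x,b))=b$ except with negligible probability. Correctness is *perfect* if this probability is 0.
- (b) *Hiding:* if $x\notin L$, then $\mathrm{Enc}(x,0)$ and $\mathrm{Enc}(x,1)$ are computationally indistinguishable.

**KNOWN RESULTS.** SZK is the class of languages with statistical zero-knowledge proofs using perfect randomness. We use the following facts.

**Fact 1** ([DY, Theorem 1 and Remark 1]). *Suppose a source is $(t+1,\delta)$-separable, and $f,g:\{0,1\}^n\to\{0,1\}^\ell$ differ on at least a $2^{-t}$ fraction of inputs. Then for some $R$ in the source, a circuit of size $\mathrm{poly}(\ell)$ distinguishes $f(R)$ from $g(R)$ with advantage at least $\delta$.*

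**Fact 2** ([OV08], with closure of SZK under complement [Oka00]). *Every $L\in\mathrm{SZK}$ has an efficient bit commitment protocol, with common input $x$, in which the receiver sends a constant number of uniformly random messages. It is statistically binding when $x\in L$, and statistically hiding against every receiver when $x\notin L$.*

**Fact 3** ([GV99, GSV98]). *Suppose $x$ can be mapped in polynomial time to circuits sampling $X$ and $Y$, with $\mathbf H(X)-\mathbf H(Y)\ge1$ for $x\in L$ and $\mathbf H(X)-\mathbf H(Y)\le-1$ for $x\notin L$. Then $L\in\mathrm{SZK}$.*

**Fact 4** (from the extractors of [GUV09]). *For $n\ge2\ell$ there is an efficient map $\mathrm{Disp}:\{0,1\}^{\le n}\times[D]\to\{0,1\}^\ell$, with $D=\mathrm{poly}(n)$, such that $|\mathrm{Disp}(B\times[D])|>2^{\ell-1}$ whenever $|B|\ge2^{2\ell}$.*

## 3 Extracting Knowledge with Unpredictable Challenges

In both protocols the verifier proves knowledge of an NP witness. We reduce its statement to Hamiltonicity of a directed graph $G$ on $[\nu]$, using a standard reduction that maps witnesses efficiently in both directions.

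We use the following test of Lapidot and Shamir [LS90]. The verifier commits, entry by entry, to the adjacency matrix $A$ of a uniformly random Hamiltonian cycle on $[\nu]$. It may do so before $G$ is known. It then receives a challenge bit.

- On challenge 0, it opens all of $A$, which must be a Hamiltonian cycle.
- On challenge 1, it sends a permutation $\pi$, uniform among those carrying its cycle in $G$ onto $A$. It opens the entry $(\pi(u),\pi(v))$ to 0 for every non-edge $(u,v)$ of $G$.

For an honest verifier, $\pi$ is a uniform permutation, whichever cycle of $G$ it uses. For any verifier, if no entry can be opened in two ways, valid answers to both challenges yield the Hamiltonian cycle $\pi^{-1}(A)$ of $G$.

Suppose the prover sends $r_1,\dots,r_n$ one at a time and halts at the first invalid message. Fix a deterministic $V^*$. Call a string $u$ *live* if all messages of $V^*$ are valid when the challenges are the bits of $u$. A *branch point* of a live $r\in\{0,1\}^n$ is an index $0\le j<n$ such that $r_{\le j}0$ and $r_{\le j}1$ are both live. A simulator finds all branch points of $r$, with both answers at each, by $n$ extra queries to $V^*$.

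**Lemma 1.** *At most one live $r\in\{0,1\}^n$ has no branch point. For each string $u$, at most two live $r\in\{0,1\}^n$ extend $u$ and have last branch point $|u|$.*

*Proof.* For two distinct live strings in $\{0,1\}^n$, the length of their longest common prefix is a branch point of both. This gives the first claim. Among three live extensions of $u$, two agree in position $|u|+1$, and so have a branch point after $|u|$. □

## 4 On the Possibility of Zero Knowledge

**Theorem 1.** *Let $W$ be an NP relation with perfectly correct witness encryption, and let $n$ be any polynomial. Then $W$ has a perfectly complete argument with $n$ prover coins that is pointwise simulatable with one exception. In particular, it is statistical zero knowledge for $\mathit{Weak}(k,n)$ whenever $k=\omega(\log\lambda)$.*

*Proof.* We use $\mathrm{Enc}(x,\cdot)$ as a commitment, opened by revealing its coins. The protocol is as follows.

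1. $V$ picks $s\leftarrow U_\lambda$ and sends its bitwise encryption $C$. Let $G$ be the graph for the statement that $C$ is an encryption of some $\lambda$-bit string.
2. For $j=1,\dots,n$, $V$ commits to a fresh cycle, $P$ sends $r_j$, and $V$ answers this challenge for $G$.
3. $P$ decrypts $C$ with its witness and sends the result. $V$ accepts if it equals $s$.

Completeness is immediate.

*Simulation.* Let $x\in L$. By perfect correctness, no ciphertext opens in two ways. The simulator runs Steps 1 and 2 with challenges $r$. If $r$ is not live, this already gives the real transcript. If $r$ is live and has a branch point, the two answers there give a Hamiltonian cycle of $G$, and hence a string $s$ and coins that produce $C$. By perfect correctness, $s$ is the real prover's last message. By Lemma 1, at most one $r$ remains.

*Soundness.* Let $x\notin L$, and let $P^*$ have polynomial size. The commitments now hide, so Step 2 has the usual simulation from $C$ alone [GMW91]. In each round, guess the challenge. For guess 0, commit to a random cycle. For guess 1, commit to the zero matrix and prepare a uniform $\pi$. Rewind if the guess is wrong, giving up after $\lambda$ attempts.

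By hiding, each attempt succeeds with probability negligibly far from $1/2$. For either guess, the simulated round differs from a real one only in plaintexts that stay unopened. A hybrid argument over the rounds shows that the probability that $P^*$ outputs $s$ changes negligibly. The simulated experiment sees $s$ only through $C$, so this probability is at most $2^{-\lambda}+\mathrm{negl}(\lambda)$. □

**Theorem 2.** *For every $L\in\mathrm{SZK}$ there is a polynomial $k$ such that, for every polynomial $n\ge k$, $L$ has a proof that is complete for $\mathit{Weak}(k,n)$ and pointwise simulatable with $2^{k-\lambda}$ exceptions.*

*Proof.* Take the commitment of Fact 2. We may assume that messages have fixed lengths, that the sender speaks first and last, and that the receiver sends $c\ge1$ messages of $\ell$ bits each. An *opening* of a transcript to a bit is a choice of sender coins consistent with that bit and that transcript. A transcript is *binding* if it does not have openings to both bits. Put
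$$K=2^{2\ell},\qquad k=c(2\ell+1)+\lambda+2.$$

The protocol runs at times $0,1,\dots,n$, and $P$ sends $r_j$ at the start of time $j\ge1$. A *session* is one execution of the commitment, with $V$ as sender. It has an index
$$(j_1,\dots,j_c;\,d_1,\dots,d_c),\qquad 1\le j_1<\dots<j_c\le n,\quad d_i\in[D].$$
Its first message is sent at time 0. Its $i$-th receiver message is defined to be $\mathrm{Disp}(r_{\le j_i},d_i)$, and $V$ replies at time $j_i$. The session *ends* at time $j_c$. A *bundle* for a bit consists of one session for each index, all committing to that bit with independent coins.

1. At time 0, $V$ picks $s\leftarrow U_\lambda$ and random cycles $A_0,\dots,A_{n-1}$ on $[\nu]$. It starts a bundle for each bit of $s$ and for each entry of each $A_j$.
2. Let $G_j$ be the graph for the following statement: there is a string $s$ such that, for each $i$, all sessions in the bundle of the $i$-th bit that ended by time $j$ open to $s_i$. At time $j+1$, $V$ answers the challenge $r_{j+1}$ for $G_j$, using $A_j$. To open an entry, it opens to that value all sessions of the entry's bundle that ended by time $j$.
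3. For each bit of $s$, $P$ finds the binding session of its bundle that ended first, breaking ties by a fixed order. It sends the bit to which this session opens, or 0 if there is no such session or opening. $V$ accepts if it receives $s$.

The graphs are padded to a common polynomial size $\nu$, which depends only on the bundles for $s$. The total number $M$ of sessions is polynomial because $c$ is constant.

Let $x\in L$ and fix a deterministic $V^*$. Call a live string $u$ *sealed* if, on challenges $u$, every bundle has a binding session that ended by time $|u|$.

*Claim.* For large $\lambda$, at most $(2K)^c$ live strings of length at most $n$ are not sealed.

*Proof.* For a partial session transcript $\theta$, let $\mathrm{val}(\theta)$ be the largest probability with which a sender can complete $\theta$ to a non-binding transcript against a uniform receiver. Sender messages cannot increase this value, and a uniform receiver message preserves it on average. The value of the empty transcript is negligible, hence less than $(2M)^{-c}$.

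For a live string $a$, consider the sessions still unfinished at the end of time $|a|$. Let $\mathrm{Harm}(a)$ be the set of $\sigma\in\{0,1\}^\ell$ such that $\mathrm{val}(\theta\sigma)>2M\,\mathrm{val}(\theta)$ for the current transcript $\theta$ of one of them. Markov's inequality and a union bound give $|\mathrm{Harm}(a)|\le2^{\ell-1}$. By Fact 4, the set
$$\mathrm{Bad}(a)=\{u:\ \mathrm{Disp}(u,d)\in\mathrm{Harm}(a)\text{ for all }d\}$$
has fewer than $K$ elements.

Given a live $u$, let $a_0$ be the empty string. Let $a_i$ be the shortest prefix of $u$ that is longer than $a_{i-1}$ and lies outside $\mathrm{Bad}(a_{i-1})$, if there is one.

Suppose $a_c$ exists. Choose $d_i$ with $\mathrm{Disp}(a_i,d_i)\notin\mathrm{Harm}(a_{i-1})$. In any bundle, consider the session with index $(|a_1|,\dots,|a_c|;d_1,\dots,d_c)$. It is idle between times $|a_{i-1}|$ and $|a_i|$, so each receiver message multiplies its value by at most $2M$. Its final value is below 1. The value of a complete transcript is 0 or 1, so the session is binding. Thus $u$ is sealed.

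An unsealed $u$ therefore lies in $\mathrm{Bad}(a_i)\cup\{a_i\}$ for some $i<c$. Each $a_i$ is a one-bit extension of a member of $\mathrm{Bad}(a_{i-1})\cup\{a_{i-1}\}$. So as $u$ varies, $a_i$ takes at most $(2K)^i$ values. The number of unsealed strings is at most $K\sum_{i<c}(2K)^i\le(2K)^c$. □

*Completeness.* Fix any coins of the honest verifier. Every $r$ is live, and if $r$ is sealed then $P$ sends $s$. The error is at most $(2K)^c2^{-k}\le2^{-\lambda}$.

*Simulation.* As before, only the last message for a live $r$ is at issue. Suppose $r$ has last branch point $j$ and $r_{\le j}$ is sealed. Then no entry of $A_j$ opens in two ways, so the simulator obtains a Hamiltonian cycle of $G_j$. This gives a string $s$ such that every session of the $i$-th bundle that ended by time $j$ opens to $s_i$. Since $r_{\le j}$ is sealed, the binding sessions chosen in Step 3 are among these. So $s$ is the real prover's message. By Lemma 1 and the Claim, there are at most $1+2(2K)^c\le2^{k-\lambda}$ exceptions.

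*Soundness.* Let $x\notin L$ and fix any deterministic $P^*$. The coins of a session are used outside it only after it ends. Hence, once all other randomness is fixed, the rest of the experiment acts on that session as a deterministic receiver. We change the experiment in two steps.

First, when a session ends, let $V$ sample a uniform opening of its transcript to 0 and one to 1, writing $\bot$ if none exists. From then on it uses these in place of the true coins. If a $\bot$ leaves it without a cycle of $G_j$, it uses a fixed cycle on $[\nu]$ instead. The view of $P^*$ is unchanged in distribution, because given a session's transcript, its true coins are a uniform opening to the committed bit.

Second, one session at a time, run the sender on the bit 0 in place of the intended bit. By statistical hiding, each of these $M$ changes moves the joint distribution of $s$ and the view by a negligible amount.

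Now all transcripts and sampled openings are generated without reference to $s$ or the matrices. The matrix $A_j$ is used only at time $j+1$. The answer at that time is a uniform cycle or a uniform permutation, independent of $s$ and the past, along with the openings it calls for. So the view is independent of $s$, and the soundness error is at most $2^{-\lambda}+\mathrm{negl}(\lambda)$. □

The verifier does not need perfect coins either.

**Corollary 1.** *Fix a constant $\gamma<1$, and give the two parties only independent $\gamma$-SV streams. Then every language in SZK has a statistical zero-knowledge proof, and every NP relation with perfectly correct witness encryption has a statistical zero-knowledge argument. The simulator uses one sample of the prover's stream.*

*Proof.* We use deterministic condensers ([DMOZ23]; [GLZ24, Theorem 1]). These efficiently map polynomially many $\gamma$-SV bits to a string of any desired polynomial length $h$ that is $1/4$-close to having min-entropy $h-O(1)$. Let $V$ use this string as its coins. A fixed cheating prover wins on a negligible fraction of coin strings, so the soundness error is at most $1/4+\mathrm{negl}(\lambda)\le1/2$.

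Repeat the protocol $\lambda$ times in sequence, on fresh segments of both streams. Each segment is SV conditioned on the earlier ones, so the soundness error becomes at most $2^{-\lambda}$. Choose the prover's segments long enough to have conditional min-entropy $k$, taking $k=\lambda$ for Theorem 1. Completeness and simulation were proved for every fixed choice of verifier coins. They now follow by a union bound over the repetitions. □

## 5 On the Impossibility of Zero-Knowledge Proofs Beyond SZK

Fact 1 compares two functions of one sample. A simulator sees many samples, has its own coins, and may try to learn the distribution. We bias the source by a hash of the real transcript, with more independence than the simulator has samples. The simulator then cannot predict the hash of a new transcript, and can reproduce the bias only by copying. Biasing by resampling is in the spirit of [ACM+14].

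**Lemma 2.** *Let $0<\gamma,\eta<1$ and $t\ge1$, and put*
$$\varepsilon=\frac{\gamma\eta}{20},\qquad\theta=\frac{\varepsilon}{t^3},\qquad T=\lceil\theta^{-3}\rceil.$$
*Let $f:\{0,1\}^n\to\{0,1\}^\ell$ be any function, and let $g$ be a randomized function from $t$ strings in $\{0,1\}^n$ to $\{0,1\}^\ell$. Suppose that for every $R\in\mathcal F(\gamma,n)$, circuits of size $\mathrm{poly}(\ell,1/\theta)$ distinguish $f(R)$ from $g(R^t)$ with advantage at most $\varepsilon$, where $R^t$ denotes $t$ independent samples. Then, for independent uniform $r^1,\dots,r^T$,*
$$\Pr\big[g(r^1,\dots,r^t)\in\{f(r^1),\dots,f(r^T)\}\big]\ge1-\eta.$$

*Proof.* Call $\tau\in\{0,1\}^\ell$ *heavy* if $\Pr[f(U_n)=\tau]>\theta$, and *light* otherwise. Let $\Lambda=\Pr[f(U_n)\text{ is light}]$.

There are at most $1/\theta$ heavy strings, so a small circuit recognizes them. Hence, on uniform samples, $g$ is heavy with probability at least $1-\Lambda-\varepsilon$. Some heavy string is missing from the list with probability at most $\theta^{-1}(1-\theta)^T\le\theta$. Therefore
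$$\Pr[g\text{ is heavy and in the list}]\ge1-\Lambda-\eta/10.\tag{1}$$

For light strings, choose $h:\{0,1\}^\ell\to\{\pm1\}$ from an efficient $(t+1)$-wise independent family. Let $\phi_h$ equal $h$ on light strings and 0 on heavy ones. Put $\beta=\gamma/2$ and $\mu_h=\mathbb E[\phi_h(f(U_n))]$.

Define $R_h$ as follows. Draw a uniform $u$. With probability $\beta(1-\phi_h(f(u)))$ replace it by a fresh uniform string, and otherwise keep it. Then
$$\Pr[R_h=r]=2^{-n}\big(1+\beta(\phi_h(f(r))-\mu_h)\big),$$
so $R_h\in\mathcal F(\gamma,n)$. Pairwise independence gives $\mathbb E_h[\mu_h]=0$ and $\mathbb E_h[\mu_h^2]\le\theta$. Thus
$$\mathbb E[\phi_h(f(R_h))]=\mathbb E_h\big[\mu_h+\beta(\Lambda-\mu_h^2)\big]\ge\beta(\Lambda-\theta).\tag{2}$$

On uniform samples, let $N$ count the indices $i\le t$ for which $f(r^i)$ is light and equals the output of $g$.

*Claim.* $\mathbb E[\phi_h(g(R_h^t))]\le\beta\,\mathbb E[N]+t^3\theta$.

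*Proof.* Let $u^1,\dots,u^t$ be the first draws of the $t$ samples, and let $\sigma_i=\phi_h(f(u^i))$. The experiment reads $h$ at no more than $t+1$ points, so we may treat $h$ as fully random. Let $X$ be the event that two of the $f(u^i)$ are equal and light. Then $\Pr[X]\le\binom t2\theta$.

If the output of $g$ differs from every $f(u^i)$, then $\phi_h(g)$ has conditional mean 0. So conditioned on $X$ failing, $\phi_h(g)$ has the same mean as
$$Y=\sum_{i}\sigma_i\cdot\mathbf 1[g=f(u^i)].$$
Consider an ideal experiment in which each $\sigma_i$ with $f(u^i)$ light is an independent uniform sign. The two experiments agree when $X$ fails, and $|Y|\le t$. Hence
$$\mathbb E[\phi_h(g)]\le\mathbb E_{\rm ideal}[Y]+(t+1)\Pr[X]\le\mathbb E_{\rm ideal}[Y]+t^3\theta.$$

In the ideal experiment each $u^i$ is kept with probability $1-\beta$, whatever its value. So the samples are independent and uniform. For fixed $u^i$ with $f(u^i)$ light,
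$$\mathbb E[\sigma_i\mathbf 1_{\rm kept}]=\beta,\qquad\mathbb E[\sigma_i\mathbf 1_{\rm replaced}]=-\beta.$$
The output of $g$ depends on $\sigma_i$ only through whether $u^i$ is kept. Dropping the non-positive contribution of replacement, the $i$-th term of $Y$ has mean at most $\beta\Pr[g(r^1,\dots,r^t)=f(r^i)\text{ and }f(r^i)\text{ is light}]$. Summing over $i$ proves the claim. □

For each $h$, the hypothesis bounds the difference between the means of $\phi_h(f(R_h))$ and $\phi_h(g(R_h^t))$ by $2\varepsilon$. With (2) and the Claim, this gives
$$\mathbb E[N]\ge\Lambda-\theta-\frac{t^3\theta+2\varepsilon}{\beta}\ge\Lambda-\frac{7\eta}{20}.$$
Finally, $\mathbf 1[N\ge1]\ge N-\binom N2$ and $\mathbb E\binom N2\le\binom t2\theta\le\eta/20$. So $g$ is light and in the list with probability at least $\Lambda-2\eta/5$. Adding (1) completes the proof. □

From here on we split the prover's messages into single bits, and pad so that there are $m\ge\lambda$ of them. A transcript is a fixed-length string $\tau=(q_1,a_1,\dots,q_m,a_m)$, where the $a_i$ are the prover's bits and the verifier messages $q_i$ may be empty. We write $\tau_i=(q_1,a_1,\dots,q_i)$ for the part preceding $a_i$.

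**Theorem 3.** *If $L$ has an $\mathcal F(\gamma,n)$-zero-knowledge proof for some inverse polynomial $\gamma$ and some polynomial $n$, then $L\in\mathrm{SZK}$.*

*Proof.* Let $V^*$ run the honest verifier, taking its coins $v$ from the auxiliary input. Set $\eta=1/(2m)$ and take the simulator for error $\varepsilon=\gamma\eta/20$. It uses at most $t$ samples for some polynomial $t$. Let $g_v$ be the transcript it outputs, and let $f_v(r)$ be the real transcript on prover coins $r$. Take $T$ from Lemma 2, and put $B=\lceil\log(T+1)\rceil+1=O(\log\lambda)$.

Consider the following efficient experiment on input $x$. Choose $v$ and $\vec r=(r^1,\dots,r^T)$ uniformly, and compute $\tau=g_v(r^1,\dots,r^t)$. *Keep* $\tau$ if it is an accepting transcript of $V(x;v)$. Otherwise *replace* it by the transcript of $V(x;v)$ against $m$ fresh uniform bits. Define
$$\Phi=\sum_{i=1}^m\mathbf H(a_i\mid\vec r,\tau_i).$$

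**Case 1: $x\in L$.** We show that $\Phi\le B$. Let $I$ be the least index with $\tau=f_v(r^I)$, or 0 if there is none. By completeness and zero knowledge, $\tau$ is replaced with probability at most $\varepsilon+\mathrm{negl}(\lambda)\le\eta$. Applying Lemma 2 for each $v$, we get $\Pr[I=0]\le2\eta=1/m$.

When $I\ne0$, the bit $a_i$ is determined by $r^I$ and $\tau_i$, since it is the honest prover's reply. Hence $\mathbf H(a_i\mid I,\vec r,\tau_i)\le1/m$. By the chain rule for mutual information,
$$\Phi\le1+\sum_i\mathbf I(a_i;I\mid\vec r,\tau_i)\le1+\mathbf H(I)\le B.$$

**Case 2: $x\notin L$.** We show that $\Phi\ge B+2$ for large $\lambda$. Suppose not. Since $\tau_i$ is determined by $v$ and $a_1,\dots,a_{i-1}$,
$$\Phi\ge\mathbf H(a_1,\dots,a_m\mid\vec r,v)\ge m\Pr[\tau\text{ is replaced}].$$
So $\tau$ is kept with probability at least $3/4$.

Let $Z=\prod_i\Pr[a_i\mid\vec r,\tau_i]$, evaluated at the outcome of the experiment. Then $\mathbb E[\log(1/Z)]=\Phi$, so $Z\ge2^{-2(B+2)}$ with probability at least $1/2$.

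Let $P^*$ choose $\vec r$ uniformly and draw each $a_i$ from its conditional distribution given $(\vec r,\tau_i)$. Take any outcome $(\vec r,v,\tau)$ of the experiment. In the interaction of $P^*$ with $V$ it has probability $\Pr[\vec r]\Pr[v]\cdot Z$. In the experiment it has probability at most $\Pr[\vec r]\Pr[v]$. Thus $P^*$ succeeds with probability at least
$$\mathbb E[Z\cdot\mathbf 1_{\rm kept}]\ge\tfrac14\cdot2^{-2(B+2)}=1/\mathrm{poly}(\lambda),$$
contradicting soundness.

Now let $X$ consist of independent copies of $(\vec r,\tau_i)$ for $i=1,\dots,m$, together with $B+1$ uniform bits. Let $Y$ consist of independent copies of $(\vec r,\tau_i,a_i)$ for $i=1,\dots,m$. Then $\mathbf H(X)-\mathbf H(Y)=B+1-\Phi$, and Fact 3 applies. □

*Remark 1.* The verifier used here deviates only in its choice of coins. Some deviation is needed, since an honest verifier could send the prover an extractor seed.

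## 6 Zero-Knowledge Arguments Imply Witness Encryption

We first isolate a version of the known link between predictability and witness encryption [FNV17, BC20].

**Lemma 3.** *Let $W$ be an NP relation with language $L$. Suppose an efficient sampler maps $x$ to a string $\xi$ and a transcript $\tau$ such that:*

- (a) *for $(x,w)\in W$, an efficient deterministic algorithm computes every $a_i$ from $(x,w,\xi,i,\tau_i)$, except with negligible probability;*
- (b) *for long enough $x\notin L$, no polynomial-size circuit $A$ satisfies $\Pr[\forall i:\ A(\xi,i,\tau_i)=a_i]\ge3/4$.*

*Then $W$ has witness encryption.*

*Proof.* To encrypt $b$, draw $4m\lambda$ independent samples, each with a uniform index $i\in[m]$. Output every $(\xi,i,\tau_i)$, and the XOR of $b$ with all the corresponding bits $a_i$. Correctness follows from (a).

For $x\notin L$, (b) and a union bound show that no polynomial-size circuit predicts $a_i$ for uniform $i$ with probability $1-1/(4m)$. By Yao's XOR lemma [GNW11], the XOR of $4m\lambda$ independent such bits can be predicted only with negligible advantage. □

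Let $\mathrm{Gen}:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ be a pseudorandom generator, which exists if one-way functions do [HILL99]. Given $W$, define an NP relation $W'$ on statements $(x,z)$ with $|z|=2|x|$. A witness is either a $w$ with $(x,w)\in W$ or a seed $s$ with $\mathrm{Gen}(s)=z$.

**Theorem 4.** *An NP relation $W$ has witness encryption if either of the following holds.*

- (a) *One-way functions exist, and $W'$ has an $\mathcal R$-witness-indistinguishable argument for some noticeably separable source $\mathcal R$.*
- (b) *For some inverse polynomial $\gamma$, $W$ has an $\mathcal F(\gamma,n)$-zero-knowledge argument whose simulator uses one sample and has negligible error.*

*Proof.* (a) The sampler picks $s$, $v$ and $r$ uniformly and sets $z=\mathrm{Gen}(s)$. It outputs $\xi=(z,r)$ and the transcript for the statement $(x,z)$ with witness $s$, prover coins $r$ and verifier coins $v$.

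Let $(x,w)\in W$ and fix $s$ and $v$. The transcripts with witnesses $s$ and $w$ are two functions of $r$, and they are indistinguishable under every $R\in\mathcal R$. By Fact 1 and noticeable separability, they differ on a negligible fraction of $r$. So running the prover with $w$ and $r$ computes each $a_i$, as Lemma 3(a) requires.

Let $x\notin L$, and suppose $A$ violates Lemma 3(b). Use $A$, with uniform $r$, as a prover for $(x,z)$. For $z=\mathrm{Gen}(s)$ it reproduces the honest transcript with probability at least $3/4$, so it is accepted with probability at least $3/4-\mathrm{negl}(\lambda)$. This interaction is efficient and does not use $s$, so the same bound holds for uniform $z$. But then $(x,z)$ is false except with probability $2^{-\lambda}$, contradicting soundness.

(b) Let $f=f_v$ and $g=g_v$ be as in Theorem 3, with $t=1$ and negligible error $\varepsilon$. Let $x\in L$. For a $\pm1$-valued parity function $\chi$ on transcripts, put
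$$\mu=\mathbb E[\chi(f(U_n))],\qquad\Delta(r)=\chi(f(r))-\mathbb E[\chi(g(r))].$$
The mean of $\Delta$ is at most $2\varepsilon$ in absolute value under $U_n$. The same holds under the distribution with probabilities $2^{-n}\big(1+\frac\gamma2(\chi(f(r))-\mu)\big)$, which lies in $\mathcal F(\gamma,n)$. Combining the two bounds gives
$$\mathbb E_{r\leftarrow U_n}[\chi(f(r))\Delta(r)]\le10\varepsilon/\gamma.$$
Averaged over all $\chi$, the left side is $\Pr[f(r)\ne g(r)]$, which is therefore negligible.

The sampler runs the keep-or-replace experiment of Theorem 3 with a single uniform $r$, and outputs $\xi=r$ and $\tau$. Lemma 3(a) follows from the bound just proved and completeness.

For Lemma 3(b), a circuit predicts all bits of a replaced transcript with probability at most $2^{-m}$. If it predicts all bits of a kept transcript, then as a prover it convinces $V(x;v)$. For $x\notin L$ this has negligible probability. □

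## 7 Comparing Perfect and Imperfect Randomness

**Theorem 5.** *For every language $L$, the following are equivalent.*

- (a) *$L\in\mathrm{SZK}$.*
- (b) *For some polynomial $k$ and every polynomial $n\ge k$, $L$ has a statistical zero-knowledge proof for $\mathit{Weak}(k,n)$ with a one-sample simulator.*
- (c) *For some inverse polynomial $\gamma$ and some polynomial $n$, $L$ has an $\mathcal F(\gamma,n)$-zero-knowledge proof.*

*Proof.* Theorem 2 gives (a)⇒(b). Taking $n=k+1$ gives (b)⇒(c). Theorem 3 gives (c)⇒(a). □

In particular, fix constants $0<\alpha,\gamma<1$ and let the protocol choose $n$. For each of $\mathit{Weak}(n^\alpha,n)$, $\mathcal{SV}(\gamma,n)$ and $\mathcal{BCL}(\gamma,n/2,n)$, the languages with zero-knowledge proofs are exactly SZK. Since $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$ [For89, AH91], no NP-complete language is among them unless the polynomial hierarchy collapses.

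**Theorem 6.** *Assume one-way functions exist, and allow all algorithms polynomial advice. The following are equivalent.*

- (a) *Every NP relation has witness encryption.*
- (b) *For every polynomial $n$, every NP relation has an argument that is statistical zero knowledge for $\mathit{Weak}(k,n)$ whenever $k=\omega(\log\lambda)$.*
- (c) *Every NP relation has an argument that is witness indistinguishable for some noticeably separable source.*

*Proof.* For (b)⇒(c), use $\mathit{Weak}(\lambda,\lambda+1)$. The proof of Theorem 4(a) is unaffected by advice, and gives (c)⇒(a).

For (a)⇒(b), by Theorem 1 it suffices to make correctness perfect. We use the method of [DNR04]. Let witnesses have length $p$. By repetition and majority, reduce the decryption error below $2^{-(2\lambda+p+2)}$. Let $\mathrm{Gen}'$ be a pseudorandom generator stretching $\lambda$ bits to the number of coins now needed, and encrypt with coins $\mathrm{Gen}'(u)\oplus\sigma$ for uniform $u$.

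This is hiding for every fixed $\sigma$. A union bound over the at most $2^{2\lambda+p+1}$ tuples $(x,w,b,u)$ shows that some $\sigma$ causes no decryption error. We take that $\sigma$ as advice. This is the only step that introduces advice. □

| Prover's coins | Zero-knowledge proofs | Zero-knowledge arguments for NP |
|---|---|---|
| None | BPP [GO94] | Only if NP ⊆ BPP [GO94] |
| Weak, SV or BCL, as above | Exactly SZK (Theorem 5) | Equivalent to witness encryption (Theorem 6) |
| Uniform | PSPACE [BGG+88, Sha92] | Exist [GMW91] |

**Table 1.** Zero knowledge when the simulator may sample the prover's source. The last row and Theorem 6 assume one-way functions, and Theorem 6 allows advice.

**DOES ZERO KNOWLEDGE IMPLY WEAK BIT EXTRACTION?** A $(\delta,\tau)$-weak bit extractor [DY] maps the coins to $\{0,1,\bot\}$. Its probabilities of 0 and 1 differ by less than $\delta$ throughout the source, and on $U_n$ it avoids $\bot$ with probability at least $\tau$. Dodis and Yao derive such extractors from encryption, commitment, secret sharing and differential privacy. Call a source *weakly extractable* if, for some polynomial $p$ and every polynomial $q$, it has a $(1/q,1/p)$-weak bit extractor for infinitely many $\lambda$.

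**Corollary 2.** *Under the conventions of Theorem 6, exactly one of the following holds.*

- (a) *Every NP relation has witness encryption.*
- (b) *There is an NP relation such that every source allowing a zero-knowledge argument for it is weakly extractable.*

*Proof.* By [DY, Lemma 3], a source has a $(\delta,2^{-t})$-weak bit extractor exactly when it is not $(t,\delta)$-separable. So it is weakly extractable exactly when it is not noticeably separable. If (a) holds, Theorem 6 shows that $\mathit{Weak}(\lambda,\lambda+1)$ refutes (b). If (a) fails for $W$, Theorem 4(a) gives (b) for $W'$. □
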